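# The Matrix–Vector Complexity of Trace-Regularized Multitask Metric Learning: Theory and Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many products with the data matrices are needed for trace-regularized multitask metric learning (mtML). We consider averages of normalized convex Lipschitz losses of pairs or triplets, and do not charge for computation between products. Let $\lambda$ be the smallest regularization parameter and $\varepsilon$ the accuracy. We first give a randomized algorithm that uses $\tilde O(\lambda^{-1}+(\lambda^2\varepsilon)^{-1/3})$ products per task. For losses with a 1-Lipschitz derivative it uses $\tilde O(1/\lambda)$, with polylogarithmic dependence on $1/\varepsilon$ and no strong convexity, eigengap or complementarity assumption. Neither bound involves the dimension, the number of constraints or the number of tasks. We then prove matching lower bounds against all randomized algorithms, for $\varepsilon\le c\sqrt\lambda$ in the first case and $\varepsilon\le c\lambda$ in the second. Finally, the learned matrices have total rank at most $4/\lambda$, which is optimal in the same ranges.

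## 1 Introduction

Learning a Mahalanobis distance means optimizing over positive semidefinite matrices, and this is expensive when there are many features. The multitask formulation of [20] has one such matrix for each task and one more that all tasks share. Building on [21], Wang et al. [22] proposed a boosting algorithm, mt-BML, for a trace-regularized version of this formulation. Each of its rounds needs only leading eigenvectors, which can be found by multiplying the data by vectors. A separate Riemannian retraction keeps the rank small.

This makes a round cheap, but it does not bound the total work. With accuracy $\varepsilon$ and regularization $\lambda$, the standard analyses of eigenvector-based methods [14, 23, 4] give $\tilde O((\lambda\varepsilon)^{-5/2})$ products for the hinge loss and $\tilde O(\lambda^{-5/2}\varepsilon^{-3/2})$ for smooth losses. Yet the solution has rank only $O(1/\lambda)$. Our first contribution answers the question of **how many products metric learning needs**. For normalized Lipschitz losses and $\varepsilon\le c\sqrt\lambda$, the worst-case number is
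$$\tilde\Theta\left(\frac1\lambda+\frac1{(\lambda^2\varepsilon)^{1/3}}\right).$$
For 1-smooth losses and $\varepsilon\le c\lambda$, it is $\tilde\Theta(1/\lambda)$. At $\varepsilon=\lambda$, the hinge-loss bound thus falls from $\lambda^{-5}$ to $\lambda^{-1}$. This is about the number of products needed just to apply a metric of rank $1/\lambda$ to the data.

Our second contribution is the algorithm behind the upper bound. It computes no eigenvector of the full gradient. Instead it re-optimizes the metric on a growing subspace, and each round multiplies the gradient by a single random vector drawn from the current metric. We show that the decrease of the objective and the progress of the subspace toward the optimum cannot both be small. This gives an accelerated rate without momentum, in which the rank enters additively.

Our third contribution concerns low rank. The output has total rank at most $4/\lambda$ without any retraction, and this is optimal up to a constant.

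## 2 Multitask Metric Learning

There are $T$ tasks and $m$ constraints in total. Constraint $c$ belongs to task $t(c)$ and is described by two difference vectors $a_c,b_c\in\mathbb R^d$ of norm at most one. We write $X_c=a_ca_c^\top-b_cb_c^\top$. A triplet $(x_i,x_j,x_k)$ has $a_c=x_i-x_k$ and $b_c=x_i-x_j$, and a pair has $b_c=0$. The data matrix $A_t$ has the vectors $a_c,b_c$ of task $t$ as its rows.

Task $t$ uses the metric $H_0+H_t$, and the problem is
$$\min_{H_0,\dots,H_T\succeq0}\ F(H)=\frac1m\sum_{c}\ell_c\big(\langle X_c,H_0+H_{t(c)}\rangle\big)+\sum_{s=0}^T\lambda_s\operatorname{tr}H_s. \tag{1}$$
We put $\lambda=\min_s\lambda_s$ and assume $\lambda\in(0,1]$. The optimal value is $F^*$, and a feasible $H$ is *$\varepsilon$-optimal* if $F(H)\le F^*+\varepsilon$.

Problem (1) combines the averaged Lipschitz losses analyzed in [22] with the trace regularizer of mt-BML. As in mt-BML, the penalties are measured against one pooled loss. If the task-specific penalties are averaged over tasks instead, $\lambda_t$ should be read as $\lambda_t/T$. The log-sum-exp loss of mt-BML is not an average of Lipschitz losses and is not covered here. The hinge and logistic losses are covered.

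## 3 Theory

We begin with the class of losses and the cost model.

**Definition 1 (Admissible losses).** *A loss $\ell:\mathbb R\to[0,\infty)$ is admissible if it is convex, 1-Lipschitz and $\ell(0)\le1$. For $\kappa\in(0,1]$, it is $\kappa$-admissible if moreover $\ell'$ is $(1/\kappa)$-Lipschitz. We use 0-admissible to mean admissible.*

**Definition 2 (Pass).** *An algorithm knows the losses, the dimensions and the $\lambda_s$, but not the data matrices. In one pass it chooses vectors $v_t,u_t$ and receives $A_tv_t$ and $A_t^\top u_t$ for every task $t$. All other computation is free.*

The complexity is governed by
$$K=\frac1\lambda+\frac1{\big(\lambda^2(\kappa+\varepsilon)\big)^{1/3}}.$$
The proofs of the following results are in the supplementary material after the references.

**Theorem 1.** *Let $\varepsilon\in(0,1]$ and $\kappa\in[0,1]$. On every instance of (1) with $\kappa$-admissible losses, Algorithm 1 makes*
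$$O\left(K\log^3\frac{2}{\lambda\varepsilon}\right)$$
*passes. Its output satisfies $\sum_{s=0}^T\operatorname{rank}H_s\le4/\lambda$ and is $\varepsilon$-optimal with probability at least $9/10$.*

**Remark 1.** The implied constant is absolute. Nothing is assumed about the data beyond $\|a_c\|,\|b_c\|\le1$, and the minimizer need not be unique.

No algorithm can do substantially better.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds. Let $\lambda\le1/3$, and suppose that either $\kappa\in[0,1]$ and $0<\varepsilon\le c\lambda$, or $\kappa=0$ and $0<\varepsilon\le c\sqrt\lambda$.*

1. *Suppose a randomized algorithm makes at most $q$ passes and returns an $\varepsilon$-optimal solution with probability at least $2/3$ on every instance with $\kappa$-admissible losses. Then $q\ge cK$.*
2. *On some such instance, every $\varepsilon$-optimal solution has total rank at least $c/\lambda$.*

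*Both statements hold already for $T=1$ and instances of size polynomial in $K$.*

**Remark 2.** The two terms of $K$ have different sources. The first is the cost of finding the range of a metric of rank about $1/\lambda$. The second is the cost of fitting one direction accurately, and it arises even when a rank-one metric is nearly optimal. One might expect to pay the second cost once for every direction. Theorem 1 shows that the two costs add.

We record the most common special cases.

**Corollary 1.** *Problem (1) can be solved to accuracy $\varepsilon$, with probability at least $9/10$, in $\tilde O(\lambda^{-1}+(\lambda^2\varepsilon)^{-1/3})$ passes for the hinge loss and in $O(\lambda^{-1}\log^3\frac2{\lambda\varepsilon})$ passes for the logistic loss. The pass bound of Theorem 1 also holds for*
$$\min_Z\ \frac1m\sum_c\ell_c(x_c^\top Zy_c)+2\lambda\|Z\|_*,\qquad\|x_c\|,\|y_c\|\le1,$$
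*with $\kappa$-admissible losses, where products are taken with the matrices whose rows are the $x_c$ and the $y_c$.*

The last problem includes bilinear similarity learning, matrix completion and trace-norm multitask classification.

## 4 Multitask Subspace Metric Learning (mt-SML)

We first rewrite (1) as a problem in one matrix on $\mathbb R^{(T+1)d}$, with coordinate blocks $0,\dots,T$. For each constraint $c$ and each $s\in\{0,t(c)\}$, place $\sqrt{\lambda/\lambda_s}\,a_c$ in block $s$ with sign $+$, and $\sqrt{\lambda/\lambda_s}\,b_c$ in block $s$ with sign $-$. This gives four vectors $g_{ci}$ of norm at most one, with signs $\epsilon_{ci}$. Define
$$\tilde X_c=\sum_{i=1}^4\epsilon_{ci}\,g_{ci}g_{ci}^\top,\qquad \Sigma=\frac1m\sum_{c,i}g_{ci}g_{ci}^\top,$$
so that $\operatorname{tr}\Sigma\le4$. For $M\succeq0$, let $H_s$ be $\lambda/\lambda_s$ times the $s$-th diagonal block of $M$. Then (1) becomes
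$$\min_{M\succeq0}\ F(M)=\frac1m\sum_c\ell_c(\langle\tilde X_c,M\rangle)+\lambda\operatorname{tr}M. \tag{2}$$

If $\kappa<\varepsilon$, we replace each loss by its Moreau envelope $s\mapsto\min_r\{\ell_c(r)+(s-r)^2/(2\varepsilon)\}$. The envelope is $\varepsilon$-admissible and lies between $\ell_c-\varepsilon/2$ and $\ell_c$. We may therefore assume $\kappa\ge\varepsilon$, provided that we solve (2) to accuracy $\varepsilon/2$. The gradient is
$$\nabla F(M)=\lambda I+\bar G,\qquad \bar G=\frac1m\sum_c\ell_c'(\langle\tilde X_c,M\rangle)\tilde X_c,\qquad-\Sigma\preceq\bar G\preceq\Sigma. \tag{3}$$

The algorithm starts by finding a subspace $W$ of dimension $k$ that captures the directions of large variance. We take $k$ to be the smallest even integer with
$$k\ge\max\left\{10,\ \frac4\lambda,\ \frac{2C_0}\lambda,\ \Big(\frac{48C_0}{\lambda^2\kappa}\Big)^{1/3}\right\}, \tag{4}$$
where $C_0$ is the absolute constant of Lemma 1. Thus $k=O(K)$. If $(T+1)d\le k$, we read all the data in $O(k)$ passes and go directly to the last step, with $V$ the whole space.

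We say that a subspace $V$ *supports* $M$ if $M\succeq0$ and $\operatorname{range}M\subseteq V$. Let $M_W$ be the compression of $M$ to $W$. On a growing subspace $V\supseteq W$, the algorithm minimizes
$$F_\eta(M)=F(M)-\frac\eta k\log\det(\lambda M_W). \tag{5}$$
The barrier keeps some weight on every direction of $W$, so that each of them can be rotated toward new directions. Put
$$J=\lceil\log_2(4/\varepsilon)\rceil,\qquad\Lambda=6+2\log(8k/\varepsilon),\qquad N=\lceil14k\Lambda\rceil\,\lceil\log_2(20J)\rceil.$$

---

**Algorithm 1** Multitask Subspace Metric Learning (mt-SML)

**Input:** access to $A_1,\dots,A_T$, the losses, $\{\lambda_s\}$, $\kappa$ and $\varepsilon$.

1. Draw standard Gaussian vectors $\omega_1,\dots,\omega_k$. Let $W$ be a $k$-dimensional subspace containing $\Sigma\omega_1,\dots,\Sigma\omega_k$, and set $V=W$.
2. For each $\eta=2^{-1},\dots,2^{-J}$, repeat the following round $N$ times.
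   - Minimize $F_\eta$ over the matrices supported by $V$. Write the minimizer as $M=\sum_{i=1}^ku_iu_i^\top$ with orthogonal $u_i$ (see Lemma 2).
   - Draw independent uniform signs $\xi_i$ and set $w=\sum_i\xi_iu_i\big/\sqrt{k+\lambda k^2\|u_i\|^2}$.
   - Enlarge $V$ by the vector $\nabla F(M)\,w$.
3. Let $\hat V$ be the direct sum of the projections of $V$ onto the $T+1$ blocks. Minimize $F$ over the block-diagonal matrices supported by $\hat V$.

**Output:** the corresponding $H_0,\dots,H_T$.

---

The two terms under the square root have separate purposes. The first ensures $ww^\top\preceq M$, so that $w$ can be rotated without leaving the semidefinite cone. The second bounds the covariance of $w$, and hence the curvature of the loss along that rotation.

### 4.1 Learning a Low-Rank Metric

Let $\hat M$ be the minimizer in step 3, and let $\hat P$ project onto $\hat V$. The gradient (3) is block diagonal, so complementary slackness gives $\hat P(\lambda I+\bar G)\hat P\hat M=0$. The range of $\hat M$ therefore lies in the eigenspace of $\hat P\bar G\hat P$ with eigenvalue $-\lambda$. This matrix has nuclear norm at most $4$, and so
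$$\sum_s\operatorname{rank}H_s=\operatorname{rank}\hat M\le4/\lambda. \tag{6}$$
Moreover, if $V$ supports $M$, then $\hat V$ supports the block-diagonal part of $M$, which has the same objective value. Step 3 thus loses no accuracy.

**Computational Complexity** Two passes give all inner products $\langle g_{ci},v\rangle$ for a vector $v$, and two more give any linear combination of the $g_{ci}$. We store the inner products for a basis of $V$. Since each $g_{ci}$ lies in one block, they determine the objectives in steps 2 and 3. Step 1 therefore takes $O(k)$ passes and each round takes $O(1)$. Each round also solves a convex program over matrices of order $\tilde O(K)$. We assume that these programs are solved exactly, and we make no claim about wall-clock time.

## 5 Related Work

Rank-one boosting for metrics [21, 22] is closely related to conditional gradient methods for trace-constrained and trace-regularized problems [14, 23]. Rank-one sketches of matrix multiplicative weights [4] also use only matrix–vector products. Linear rates for conditional gradient variants have been proved under strong convexity [1], and under quadratic growth with strict complementarity [9]. Recent work removes strict complementarity [11]. Theorem 1 needs no growth condition. It uses instead the bounded nuclear norm of pair and triplet constraints.

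For linear predictors, the two-sided product model has been studied through matrix games. Their deterministic complexity is $\tilde\Theta(\varepsilon^{-2/3})$, by the lower bound of Kornowski and Shamir [17] and the algorithm of Karmarkar, O'Carroll and Sidford [16]. There, as in preconditioned ridge regression [12], one learns the directions of large variance and applies a fast method to the rest. The cube root in $K$ comes from the same balance. The new difficulty here is the semidefinite constraint, which couples up to $1/\lambda$ directions while each round can afford only one.

Several ingredients of mt-SML are borrowed. Re-optimizing over a subspace is the idea of spectral bundle methods [15]. The log-determinant is a familiar regularizer for metrics [7], and step 1 is the range finder of [13]. That minimizing over the span of past gradients yields acceleration goes back to Nemirovski [18]; see also [10]. Lemmas 3 and 4 form a randomized semidefinite counterpart of that argument.

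Our lower bounds use the fact that a rotation-invariant random matrix remains random on the directions not yet queried. This technique was developed for linear regression and trace estimation in [3, 5]; see [8] for linear systems. Lemma 5 is a two-sided version of those arguments.

## 6 Conclusions

We have characterized the matrix–vector complexity of problem (1), up to logarithmic factors, in the accuracy ranges of Theorem 2. The same algorithm attains the optimal rank. Three questions remain open: the complexity at coarser accuracy, the log-sum-exp loss, and whether balanced tasks allow fewer passes than the worst case.

# Supplementary Material

We use Bonami's lemma [19, Chapter 9]: a polynomial $f$ of degree at most $p$ in independent uniform signs satisfies $\mathbb Ef^4\le9^p(\mathbb Ef^2)^2$. For a linear form the constant is $3$. Hölder's inequality gives $(\mathbb Ef^2)^3\le(\mathbb E|f|)^2\,\mathbb Ef^4$, and hence
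$$(\mathbb E|f|)^2\ge\tfrac13\mathbb Ef^2\ \text{ for linear forms},\qquad(\mathbb E|f|)^2\ge\tfrac1{81}\mathbb Ef^2\ \text{ for }p=2. \tag{7}$$
These bounds involve moments of degree at most eight in the signs, so they also hold for 8-wise independent signs.

## A Proof of Theorem 1 and Corollary 1

We work with (2) and assume $\kappa\ge\varepsilon$. Fix a minimizer $M^*$, independently of the randomness of the algorithm. Since the losses are nonnegative,
$$\lambda\operatorname{tr}M^*\le F^*\le F(0)\le1.$$

**Lemma 1.** *There is an absolute constant $C_0$ such that, for even $k\ge10$, with probability at least $19/20$ every $z\perp W$ satisfies $z^\top\Sigma z\le(C_0/k)\|z\|^2$.*

*Proof.* Let $p=k/2$, and let $s_1\ge s_2\ge\cdots$ be the eigenvalues of $\Sigma$. By [13, Corollary 10.9], with target rank and oversampling both equal to $p\ge4$, there is an absolute constant $C$ such that
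$$\|(I-P_W)\Sigma\|\le C\Big(s_{p+1}+p^{-1/2}\big(\textstyle\sum_{i>p}s_i^2\big)^{1/2}\Big)$$
except with probability $6e^{-p}\le1/20$. Since $\operatorname{tr}\Sigma\le4$, we have $s_{p+1}\le4/p$ and $\sum_{i>p}s_i^2\le16/p$. ∎

We condition on this event and write $\sigma^2=C_0/k$. By (4),
$$\sigma^2\le\frac\lambda2,\qquad\frac{24\sigma^2}{\lambda k^2\kappa}\le\frac\lambda2. \tag{8}$$

Fix $\eta\le1/2$ and put $\beta=\eta/k$. We have $\log\det(\lambda M_W)\le\lambda\operatorname{tr}M-k\le F(M)-k$. Therefore
$$F_\eta(M)\ge(1-\beta)F(M)+\beta k\ge F^*. \tag{9}$$
In particular, $F_\eta$ is coercive. It attains its minimum $\phi(V)$ over the matrices supported by any $V\supseteq W$.

In Lemmas 2–4 we consider one round. Here $M$ is the minimizer, $G=\nabla F(M)$, and $Q=I-P_V$.

**Lemma 2.** *The matrix $M$ has rank $k$, and $\langle G,M\rangle=\eta$. Write $M=UU^\top$ with $U=[u_1,\dots,u_k]$. Every vector $p$ can be written as $p=Uy+r$ with $r\perp W$, and then*
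$$p^\top Gp\ge\beta\|y\|^2+2(Qp)^\top GUy+\frac\lambda2\|r\|^2,\qquad\|Qp\|\le\|r\|.$$

*Proof.* By (3) and (8), $r^\top Gr\ge\frac\lambda2\|r\|^2$ for every $r\perp W$.

Extend $M_W^{-1}$ by zero on $W^\perp$. The optimality conditions say that $Z=P_V(G-\beta M_W^{-1})P_V$ satisfies $Z\succeq0$ and $ZM=0$. The quadratic form of $Z$ is positive definite on $V\cap W^\perp$. Hence $P_W$ is injective on the range of $M$, and $\operatorname{rank}M\le k$. Since $M_W\succ0$, the rank equals $k$ and $P_WU:\mathbb R^k\to W$ is invertible. This gives the decomposition of $p$. It also gives $Qp=Qr$, and so $\|Qp\|\le\|r\|$.

From $ZU=0$ we obtain $P_VGU=\beta M_W^{-1}U$. Since $M_W=(P_WU)(P_WU)^\top$, it follows that $U^\top GU=\beta I_k$, and so $\langle G,M\rangle=\beta k=\eta$. The columns of $P_VGU$ lie in $W$, so $r^\top GUy=(Qr)^\top GUy$. Expanding $p^\top Gp$ finishes the proof. ∎

Let $\theta_i=(k+\lambda k^2\|u_i\|^2)^{-1/2}$, so that $w=\sum_i\xi_i\theta_iu_i$. Put $z=QGw$. The next subspace is $V'=V+\operatorname{span}(z)$. Expectations below are over the signs of this round.

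**Lemma 3.** $\ \mathbb E[\phi(V)-\phi(V')]\ge\mathbb E\|z\|^2/(2\lambda)$.

*Proof.* Let $\tau=1/(2\lambda)$ and $\Delta=zw^\top+wz^\top$. Consider
$$M'=M-ww^\top+(w-\tau z)(w-\tau z)^\top=M-\tau\Delta+\tau^2zz^\top.$$
Since $\sum_i\theta_i^2\le1$, we have $ww^\top\preceq M$, so $V'$ supports $M'$. Since $z\perp W$, the barrier takes the same value at $M'$ as at $M$.

We bound the effect of $\tau^2zz^\top$ by the Lipschitz property, and that of $\tau\Delta$ by smoothness. Using $\langle G,\Delta\rangle=2\|z\|^2$, we get
$$F(M')\le F(M)-2\tau\|z\|^2+\frac{\tau^2}{2\kappa m}\sum_c\langle\tilde X_c,\Delta\rangle^2+\tau^2\big(\lambda\|z\|^2+z^\top\Sigma z\big).$$
By (8), the last term is at most $\frac32\tau^2\lambda\|z\|^2$.

For the middle term, $\langle\tilde X_c,\Delta\rangle^2\le16\sum_i\langle g_{ci},w\rangle^2\langle g_{ci},z\rangle^2$. The $u_i$ are orthogonal, so $\mathbb Eww^\top\preceq I/(\lambda k^2)$. Both inner products are linear forms in the signs. Cauchy–Schwarz and the fourth-moment bound therefore give
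$$\mathbb E\big[\langle g_{ci},w\rangle^2\langle g_{ci},z\rangle^2\big]\le\frac3{\lambda k^2}\,\mathbb E\langle g_{ci},z\rangle^2.$$
By (8), the middle term has expectation at most
$$\frac{24\tau^2\sigma^2}{\lambda k^2\kappa}\,\mathbb E\|z\|^2\le\frac{\tau^2\lambda}2\,\mathbb E\|z\|^2.$$
Altogether, $\mathbb E[F(M)-F(M')]\ge(2\tau-2\tau^2\lambda)\,\mathbb E\|z\|^2=\mathbb E\|z\|^2/(2\lambda)$. ∎

We measure the part of the optimum that $V$ misses by
$$\Phi(V)=\lambda\operatorname{tr}\big((I-P_V)M^*\big)\in[0,1].$$
The next lemma is the key step.

**Lemma 4.** *If $F(M)\ge F^*+2\eta$, then*
$$\mathbb E[\phi(V)-\phi(V')]\cdot\mathbb E[\Phi(V)-\Phi(V')]\ge\frac{\eta\,(2\eta+\Phi(V))}{192k^2}.$$

*Proof.* Write $M^*=\sum_jp_jp_j^\top$. Decompose $p_j=Uy_j+r_j$ as in Lemma 2, and let $q_j=Qp_j$. Define
$$S_y=\sum_j\|y_j\|^2,\qquad S_r=\lambda\sum_j\|r_j\|^2,\qquad\chi=\Big|\sum_jq_j^\top GUy_j\Big|,$$
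$$S_q=\sum_j\mathbb E\langle q_j,z\rangle^2=\sum_{i,j}\theta_i^2(q_j^\top Gu_i)^2.$$
Note that $S_r\ge\Phi(V)$. Convexity and Lemma 2 give
$$2\eta\le\langle G,M-M^*\rangle\le\eta-\beta S_y+2\chi-S_r/2.$$
Thus $2\chi\ge\Gamma$, where $\Gamma=\eta+\beta S_y+S_r/2$.

By Cauchy–Schwarz, $\chi^2\le S_q\sum_{i,j}y_{ji}^2/\theta_i^2$. Using the orthogonality of the $u_i$, then $Uy_j=p_j-r_j$ and $\lambda\operatorname{tr}M^*\le1$, and finally $\eta\le1$, we find
$$\sum_{i,j}\frac{y_{ji}^2}{\theta_i^2}=kS_y+\lambda k^2\sum_j\|Uy_j\|^2\le kS_y+2k^2(1+S_r)\le\frac{4k^2}\eta\,\Gamma.$$
Consequently,
$$S_q\ge\frac{\eta\,\Gamma}{16k^2}\ge\frac{\eta\,(2\eta+\Phi(V))}{32k^2}. \tag{10}$$
In particular, $\mathbb E\|z\|^2>0$.

Since $z\perp V$, we have $\Phi(V)-\Phi(V')=\lambda\sum_j\langle q_j,z\rangle^2/\|z\|^2$, read as zero when $z=0$. Cauchy–Schwarz and (7) give
$$\mathbb E[\Phi(V)-\Phi(V')]\ge\lambda\sum_j\frac{(\mathbb E|\langle q_j,z\rangle|)^2}{\mathbb E\|z\|^2}\ge\frac{\lambda S_q}{3\,\mathbb E\|z\|^2}.$$
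By Lemma 3, the product in the statement is at least $S_q/6$. Now apply (10). ∎

**Proof of Theorem 1.** Call $V$ *$\eta$-good* if it supports a matrix with $F<F^*+2\eta$. This property is preserved when $V$ grows. Consider the stage with parameter $\eta$, and suppose that it starts with a $2\eta$-good subspace. This holds for the first stage, because $F(0)\le1$.

Let $M_0$ be supported by $V$ with $F(M_0)<F^*+4\eta$. Adding $(\beta/\lambda)P_W$ to $M_0$ increases $F$ by at most $\beta k+4\beta/\lambda\le2\eta$. The barrier term at the resulting matrix is at most $\eta\log(k/\eta)$. Together with (9), this shows that throughout the stage
$$0\le\frac{\phi(V)-F^*}\eta\le6+\log\frac k\eta.$$
Consider the potential
$$\Psi(V)=\frac{\phi(V)-F^*}\eta+\log\frac{2\eta+\Phi(V)}{2\eta}.$$
It never increases. It lies in $[0,\Lambda]$, because $\varepsilon/8\le\eta\le1/2$.

If $V$ is not $\eta$-good, Lemma 4 applies. The concavity of the logarithm and the arithmetic–geometric mean inequality then give
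$$\mathbb E[\Psi(V)-\Psi(V')]\ge\frac{\mathbb E[\phi(V)-\phi(V')]}\eta+\frac{\mathbb E[\Phi(V)-\Phi(V')]}{2\eta+\Phi(V)}\ge\frac2{\sqrt{192}\,k}\ge\frac1{7k}.$$

Start from any state of the stage, and let $\pi$ be the probability that $V$ is still not $\eta$-good after $n=\lceil14k\Lambda\rceil$ more rounds. The expected decrease of $\Psi$ over these rounds is at least $n\pi/(7k)$ and at most $\Lambda$. Hence $\pi\le1/2$. After $N$ rounds, the stage has therefore failed with probability at most $1/(20J)$.

By a union bound over the stages and Lemma 1, with probability at least $9/10$ the final $V$ supports a matrix with $F<F^*+2^{1-J}\le F^*+\varepsilon/2$. By Section 4.1, step 3 does at least as well and satisfies (6). The number of passes is $O(k+JN)=O(K\log^3\frac2{\lambda\varepsilon})$. ∎

**Proof of Corollary 1.** The hinge loss is admissible and the logistic loss is 1-admissible. For the last claim, $2\|Z\|_*$ is the smallest trace of a positive semidefinite matrix $M$ whose off-diagonal block is $Z$. With $a_c=(x_c,y_c)/2$ and $b_c=(x_c,-y_c)/2$, we have $\langle X_c,M\rangle=x_c^\top Zy_c$. Apply Theorem 1 with $T=1$, $\lambda_0=\lambda_1=\lambda$ and $M=H_0+H_1$. ∎

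## B Proof of Theorem 2

Take $T=1$ and $\lambda_0=\lambda_1=\lambda$, so that the objective depends only on $M=H_0+H_1$. Groups of constraints are given equal weight by repeating constraints. In the instances below, $\xi$ ranges over a sample space of 8-wise independent signs. Such a space can be chosen of size polynomial in the number of signs [2].

### B.1 The term $1/\lambda$ and the rank

**The instance.** Let $j=\lfloor1/(2\lambda)\rfloor\ge1/(4\lambda)$ and $d=j+\lceil16/\lambda\rceil$. Let $x\in\mathbb R^j$ equal $\xi/\sqrt j$ with probability $1/2$, and a uniformly random basis vector otherwise. Then $\mathbb Exx^\top=I/j$. For a symmetric $\Delta$ with diagonal part $\Delta_{\rm d}$ and off-diagonal part $\Delta_{\rm o}$, (7) gives
$$\mathbb E|x^\top\Delta x|\ge\frac{\|\Delta_{\rm d}\|_{\mathsf F}}{2j}+\frac{\sqrt2\,\|\Delta_{\rm o}\|_{\mathsf F}}{18j}\ge\frac{\|\Delta\|_{\mathsf F}}{13j}. \tag{11}$$

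Let $O$ be a Haar orthogonal $d\times d$ matrix, and let $E$ consist of its first $j$ columns. The constraints are the pairs $a=Ex$, $b=0$, with the distribution of $x$ above and a common loss $\ell$. Write $M'=E^\top ME$ and $\psi(s)=\ell(s)+\lambda js$. Since $\operatorname{tr}M\ge\operatorname{tr}M'=j\,\mathbb Ex^\top M'x$,
$$F(M)\ge\mathbb E\,\psi(x^\top M'x),\qquad F(\alpha EE^\top)=\psi(\alpha)\quad(\alpha\ge0).$$

Let $\operatorname{hub}_r$ denote the Huber function, equal to $s^2/2$ for $|s|\le r$ and extended linearly beyond. We use two losses.

- For $\ell(s)=|s-1|$ and $\alpha=1$, we have $\psi(s)-\psi(\alpha)\ge|s-\alpha|/2$.
- For $\ell(s)=\operatorname{hub}_1(s-1)$ and $\alpha=1-\lambda j\in[1/2,1]$, we have $\psi'(\alpha)=0$ and $\psi''=1$ on $(0,2)$. Hence $\psi(s)-\psi(\alpha)\ge\operatorname{hub}_{1/2}(s-\alpha)$. This loss is $\kappa$-admissible for all $\kappa\in[0,1]$.

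Suppose that some subspace $\mathcal K\subseteq\mathbb R^j$ satisfies
$$\dim\mathcal K\ge j/2,\qquad\operatorname{tr}(P_{\mathcal K}M')\le\tfrac14\dim\mathcal K. \tag{12}$$
Then $\|M'-\alpha I\|_{\mathsf F}\ge\frac14\sqrt{\dim\mathcal K}\ge\sqrt{j/32}$. By (11), $\mathbb E|x^\top M'x-\alpha|\ge1/(74\sqrt j)$. It follows that $F(M)-F^*\ge\sqrt\lambda/105$ for the first loss. By Jensen's inequality, $F(M)-F^*\ge\lambda/74^2$ for the second. For small $c$, therefore, no $\varepsilon$-optimal $M$ satisfies (12).

**The rank.** If $\operatorname{rank}M\le j/2$, then $\mathcal K=\ker M'$ satisfies (12). This proves part 2.

**The passes.** Suppose that an algorithm makes $q\le j/4$ passes, and fix its internal randomness. Each pass can be answered with one product with $O$ and one with $O^\top$. We reveal these products in full.

By induction on the queries and the invariance of Haar measure, the answers determine $O$ on a subspace $\mathcal Y$ of dimension at most $2q$. Given the answers, $O$ is a uniform isometry from $\mathcal Y^\perp$ to $(O\mathcal Y)^\perp$. Identify $\mathbb R^j$ with the first $j$ coordinates, and let $\mathcal K=\mathbb R^j\cap\mathcal Y^\perp$. Then $\dim\mathcal K\ge j-2q\ge j/2$.

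The output $M$ is determined by the answers. If $\operatorname{tr}M>2/\lambda$, then $F(M)>2$ and $M$ is not $\varepsilon$-optimal. Otherwise, conditionally on the answers,
$$\mathbb E\operatorname{tr}(P_{\mathcal K}M')\le\dim\mathcal K\cdot\frac{\operatorname{tr}M}{d-2q}\le\frac18\dim\mathcal K.$$
By Markov's inequality, (12) holds with probability at least $1/2$. The algorithm thus fails with probability at least $1/2$ on the random instance, which is a contradiction. Hence $q>j/4\ge1/(16\lambda)$.

### B.2 The term $(\lambda^2(\kappa+\varepsilon))^{-1/3}$

We compare two laws of a $D\times D$ matrix $Y$. Under $\mathbb P_0$, its entries are independent standard Gaussians. Under $\mathbb P_1$, $Y=O\binom{B}{0}$, where $B$ is a $(D-1)\times D$ standard Gaussian matrix and $O$ is an independent Haar orthogonal matrix. Both laws are invariant under left and right multiplication by orthogonal matrices, and hence also under transposition.

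**Lemma 5.** *Let $D\ge6$. If an event $\mathcal E$ is determined by at most $D/2$ adaptive products with $Y$ or $Y^\top$, together with independent randomness, then $\mathbb P_1(\mathcal E)^2\le5\,\mathbb P_0(\mathcal E)$.*

*Proof.* We use a more informative oracle. It maintains subspaces $\mathcal L,\mathcal R$ of equal dimension $n$, initially $n=D$, with two properties. First, $Y-C$ is known, where $C=P_{\mathcal L}YP_{\mathcal R}$. Second, given everything revealed, $C$ has the $n\times n$ version of the original law.

To answer a product with $Y$, it suffices to reveal $Cv$ for one unit vector $v\in\mathcal R$. The oracle reveals $\rho=\|Cv\|$, the vector $u=Cv/\rho$, and the component $g$ of $C^\top u$ orthogonal to $v$. It then removes $u$ from $\mathcal L$ and $v$ from $\mathcal R$. The old and new matrices $C$ differ by the known matrix $u(\rho v+g)^\top$.

Under either law, $u$ is uniform and independent of $\rho$. Given these, $g$ is standard Gaussian, and the new $C$ is independent of $g$ and has the law of size $n-1$. To see this under $\mathbb P_1$, rotate the rows of $B$ so that $Bv$ lies along the first coordinate, and absorb the rotation into $O$. Then $u=Oe_1$, the first row of $B$ gives $g$, and the remaining $(n-2)\times(n-1)$ block is Gaussian. The argument under $\mathbb P_0$ is the same. Products with $Y^\top$ are handled by transposition.

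The only difference between the two laws is that $\rho\sim\chi_n$ under $\mathbb P_0$ and $\rho\sim\chi_{n-1}$ under $\mathbb P_1$. The likelihood ratio of one step is therefore $\rho^{-1}/\mathbb E\chi_n^{-1}$. Its second moment under $\mathbb P_0$ is at most $n/(n-2)$, because $\mathbb E\chi_n^{-2}=1/(n-2)$ and $\mathbb E\chi_n^{-1}\ge n^{-1/2}$. Over $p\le D/2$ steps, the second moment is at most
$$\prod_{n=D-p+1}^D\frac n{n-2}=\frac{D(D-1)}{(D-p)(D-p-1)}\le5.$$
Cauchy–Schwarz completes the proof. ∎

**Reduction to nonsmooth losses.** Let $\varepsilon'=\kappa+\varepsilon$. If $\kappa>0$, we apply the given algorithm to Moreau envelopes with parameter $\kappa$. In either case, we obtain a $q$-pass algorithm that solves every instance with admissible losses to accuracy $\varepsilon'$.

Put $C_1=1500$. Let $D$ be the largest integer with $300C_1^2\lambda^2\varepsilon'D^3\le1$. If $\varepsilon'>\lambda/3$ or $D<6$, then $(\lambda^2\varepsilon')^{-1/3}=O(1/\lambda)$, and Section B.1 already proves the theorem. Otherwise set
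$$R=\frac1{3\lambda}\ge1,\qquad\vartheta=C_1\varepsilon'D.$$
Then $\vartheta^3\le5(\varepsilon'/\lambda)^2\le1$.

**The instance.** We work in $\mathbb R^{1+D}$, with basis $e_0,e_1,\dots,e_D$, and use three groups of constraints of equal weight:

1. $a=e_0/\sqrt R$ and $b=0$, with loss $|s-1|$.
2. $a,b=(e_0\pm e_1)/2$, with loss $|s-\vartheta|$.
3. $a,b=\big(e_0\pm Y^\top\xi/(3D)\big)/2$ for each $\xi$, with loss $|s|$.

The losses are admissible. The vectors have norm at most one whenever $\|Y\|\le3\sqrt D$. Each pass can be answered with two products with $Y$ or $Y^\top$.

Let $h\in\mathbb R^D$ consist of the last $D$ coordinates of $Me_0$, and let $x=e_0^\top Me_0/R$. The first group and the trace penalty together contribute at least $(|x-1|+x)/3\ge1/3$. The second group measures $h_1$, and the third measures $\xi^\top Yh/(3D)$. By (7),
$$F(M)\ge\frac13+\frac{|h_1-\vartheta|}3+\frac{\|Yh\|}{18D}. \tag{13}$$

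**Under $\mathbb P_1$.** The matrix $Y$ has a unit null vector $\nu$, uniformly distributed up to sign. The density of $\nu_1$ is at most $\sqrt{D/(2\pi)}$, so $|\nu_1|\ge1/(10\sqrt D)$ with probability at least $9/10$. Also, $\|Y\|\le3\sqrt D$ except with probability $e^{-D/2}\le1/20$ [6, Theorem II.13].

When both events hold, put $h^*=\vartheta\nu/\nu_1$ and $w=(\sqrt R,\,h^*/\sqrt R)$. All losses vanish at $ww^\top$, so
$$F^*\le\lambda R+\frac{\lambda\|h^*\|^2}R\le\frac13+300\lambda^2\vartheta^2D\le\frac13+\varepsilon'.$$
By (13), an $\varepsilon'$-optimal output then satisfies $|h_1-\vartheta|\le6\varepsilon'\le\vartheta/2$ and $\|Yh\|\le36\varepsilon'D$. It therefore belongs to the event
$$\mathcal E=\big\{h_1\ne0\ \text{ and }\ \|Yh\|\le(72/C_1)\,|h_1|\big\}.$$
Hence $\mathbb P_1(\mathcal E)\ge\frac23\cdot\frac{17}{20}>\frac12$.

**Under $\mathbb P_0$.** For every $h$ with $h_1\neq0$, the ratio $\|Yh\|/|h_1|$ is at least the distance from the first column of $Y$ to the span of the others. This distance is the absolute value of a standard Gaussian. Hence $\mathbb P_0(\mathcal E)\le72/C_1<1/20$.

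On inputs that violate the norm bound, we stop the algorithm after $q$ passes and use $M=0$ if it has no output. The event $\mathcal E$ is then determined by $2q+1$ products, the last being $Yh$. Since $\mathbb P_1(\mathcal E)^2>1/4>5\,\mathbb P_0(\mathcal E)$, Lemma 5 forces $2q+1>D/2$. Thus $q=\Omega\big((\lambda^2(\kappa+\varepsilon))^{-1/3}\big)$. Together with Section B.1, this proves Theorem 2. ∎
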